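# Size Lower Bounds and a Staircase Law for History-Dependent Fluid Approximations under Markov-Modulated Demands

Claude

*Autonomous unpublished manuscript*

When a Markov chain modulates the demand in a revenue management problem, one can tighten the fluid upper bound by conditioning its variables and constraints on the recent states of the chain. Li, Rusmevichientong, Topaloglu and Zhang (2025) introduced such approximations, whose size is exponential in the number of stages remembered. We ask how tight an approximation of this form can be at a given size, when the recent states are replaced by any recursively updated summary of the history that is shared by all resources. Let $N$ be the number of values of the summary, added over the $K$ stages. For a fixed network, stage length and mixing rate, we show that no summary improves the history-free bound by more than $O(N^{1/3})$. For a fixed network with stationary demands and capacities proportional to $K$, we find the tradeoff on the scale $\sqrt K$. It depends on an integer $d$ that measures the degeneracy of the history-free linear program. If $d\ge1$, then there are constants $0=g_0<g_1<\dots<g_d$, given by a Gaussian control problem, with the following properties. The full history improves the bound by $(g_d+o(1))\sqrt K$, and the smallest summary that improves it by $g\sqrt K$ has size $\Theta(K^{1+r/2})$ whenever $g_{r-1}<g<g_r$. The tradeoff is therefore a staircase. In the same setting, the last $\theta$ states improve the bound by only $g_d\sqrt\theta+o(\sqrt K)$. Better summaries reduce the required size from exponential to polynomial in $K$, but $d$ can equal the number of resources, so they do not escape the curse of dimensionality.

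## 1. Introduction

Fluid approximations play two roles in revenue management. Their solutions suggest policies, and their optimal values are upper bounds that certify how good a policy is. For demands modulated by a Markov chain with state space $\mathcal X$, Li et al. (2025) tighten the classical bound by letting the variables and capacity constraints depend on the last $\theta$ states. When the capacities are proportional to the number of stages $K$, their policy earns a $1-O(\sqrt{\log K/K})$ fraction of this bound, with a constant that improves with $\theta/K$. The price is a linear program indexed by $K|\mathcal X|^\theta$ histories.

A window of recent states is only one way to remember the past. One could keep a running count of demand, a rounded forecast, or a statistic with no interpretation at all. Each gives a valid bound, provided that it can be updated from one stage to the next. In this paper, we ask how far the approach can go under the best choice of statistic. We call the amount by which an approximation lowers the history-free bound its *gain*.

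**Main Contributions:** We give lower bounds on the size needed for a given gain, along with constructions that match them.

*Cube-Root Law:* Under the mixing condition of Li et al. (2025), a summary of size $N$ has gain $O(N^{1/3})$. The constant is explicit, and the result does not need stationarity.

*Staircase Law:* For a fixed stationary problem with capacities proportional to $K$, we define a degeneracy dimension $d$. For $r<d$, consider a size budget of larger order than $K^{1+r/2}$ and smaller order than $K^{1+(r+1)/2}$. The best gain is then $(g_r+o(1))\sqrt K$, where $g_r$ is the value of a problem in which a controller observes only $r$ directions of a Gaussian noise at a time. To first order, size $K^{1.99}$ is no better than size $K^{1.51}$, whereas size $K^{2.01}$ is strictly better when $d\ge2$.

*Windows and Performance Guarantees:* In the same setting with $d\ge1$, a window of length $\theta$ obtains a fraction $\sqrt{\theta/K}+o(1)$ of the full-history gain. Furthermore, no summary of size $o(K^{1+d/2})$ can certify a ratio better than $1-\Omega(1/\sqrt K)$ for any policy.

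These results concern the bounds from approximations with one shared summary. They do not limit other kinds of relaxations, or the true performance of a policy.

**Related Literature:** The history-free approximation for networks goes back to Gallego and van Ryzin (1997). Under independent demands, its gap is bounded on nondegenerate problems (Jasin and Kumar 2012) and can be of order $\sqrt K$ on degenerate ones (Bumpensanti and Wang 2020). Bai et al. (2023), Jiang (2023) and Li et al. (2024) build linear programs for dependent demands. Brown and Zhang (2022) use Lagrange multipliers that depend on the whole history of a Markov chain, and Ata and Akan (2015) study the martingale structure of bid prices. The closest work is Li et al. (2025), whose constraints and conditioning argument we adopt. That paper gives no lower bounds on the size or the gap of its approximations.

The closest lower bounds that we know come from data streams. Braverman et al. (2020) show that approximating the majority of $K$ independent bits takes $\Omega(\log K)$ bits of memory and that $d$ copies take $\Omega(d\log K)$ bits. Braverman et al. (2024) extend this to multiple passes. Braverman et al. (2021) find a memory threshold at bias $K^{-1/3}$ for the coin problem, which foreshadows our cube-root law. These statements determine the number of bits up to a constant factor, which leaves the exponent of the size open. We obtain the exponents, as well as the exact limiting performance between them, for Markov inputs.

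Related counts of the moves needed to spread mass appear in Paterson et al. (2009) on the line and in Florescu et al. (2018) for symmetric moves on lattices. Our main lemma adapts the contact set proof of the parabolic Aleksandrov–Bakelman–Pucci estimate (Krylov 1976, Tso 1985), of which Kuo and Trudinger (1993) give a finite difference version.

**Outline:** Sections 2 and 3 define the problem and the approximations. Section 4 states the results. Section 5 bounds the variation of martingales with few values. Section 6 reduces the gain to a prediction problem. Sections 7 and 8 prove the two sides of the staircase law. Section 9 concludes.

## 2. Problem Formulation

We work in the model of Li et al. (2025). Resource $i\in\mathcal L$ has $c_i$ units. A sale of product $j\in\mathcal J$ earns $f_j>0$ and takes $a_{ij}\in\{0,1\}$ units of resource $i$. We write $a_j=(a_{ij}:i\in\mathcal L)$ and $F=\max_j f_j$. The horizon consists of $K$ stages of $T$ periods each.

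An exogenous Markov chain $X_1,\dots,X_K$ moves on a finite set $\mathcal X$, and the seller sees $X_k$ when stage $k$ starts. Given the chain, the periods are independent, and each brings at most one request, with a law determined by the period, stage and current state. Let $\Lambda_{jk}(s)$ be the expected number of requests for product $j$ in stage $k$ when $X_k=s$, so that $\sum_j\Lambda_{jk}(s)\le T$. Requests are accepted or rejected on arrival, subject to the capacities. The largest expected revenue of a policy is $\mathsf{opt}$.

We assume that any two rows of each transition matrix are within total variation distance $1-\alpha$, for some $\alpha>0$. Each transition then shrinks the oscillation of a function by the factor $1-\alpha$. Hence, if $\varphi$ takes values in an interval of length $D$,

$$\big|\mathbb E\{\varphi(X_\ell)\mid X_k\}-\mathbb E\{\varphi(X_\ell)\}\big|\le D(1-\alpha)^{\ell-k}\qquad\text{for }\ell\ge k.\tag{1}$$

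We write $\mathbb E_k$ for expectation given $X_1,\dots,X_k$, and $\|\cdot\|$ for the Euclidean norm. The history-free fluid approximation is

$$\overline Z=\max\Big\{\sum_j f_ju_j\;:\;\sum_j a_ju_j\le c,\quad 0\le u_j\le\sum_k\mathbb E\{\Lambda_{jk}(X_k)\}\ \ \forall j\Big\}.\tag{2}$$

In a **stationary family**, only $K$ and $c=Kb$ vary, where $b>0$ is a fixed rational vector and $Kb$ is integral. The network, revenues and $T$ are fixed. The chain has one transition matrix $P$ and starts from its stationary law $\pi>0$. The request laws do not depend on the stage, so $\Lambda_{jk}=\Lambda_j$. We set $\overline\Lambda=\mathbb E\{\Lambda(X_1)\}$ and drop the products with $\overline\Lambda_j=0$. In statements about a stationary family, the constants in $O(\cdot)$ and the generic constant $C$ may depend on the family, but not on $K$ or on the summary.

## 3. Fluid Approximations with General Summaries

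A **summary** is a sequence $H=(H_1,\dots,H_K)$ with $H_k=\phi_k(H_{k-1},X_k)$, where $H_0$ is a constant, the maps $\phi_k$ are arbitrary, and $X_k$ is a function of $H_k$. Let $\mathcal H_k$ be the set of values that $H_k$ takes with positive probability. The **size** of $H$ is $N(H)=\sum_{k=1}^K|\mathcal H_k|$.

Later summaries are functions of $H_k$ and the later states. Therefore,

$$\text{given }H_k,\text{ the sequence }(H_{k+1},\dots,H_K)\text{ is independent of }(X_1,\dots,X_k).\tag{3}$$

The fluid approximation based on $H$ is

$$\begin{aligned}Z^H=\max\quad&\sum_k\sum_j f_j\,\mathbb E\{y_{jk}(H_k)\}\\ \text{st}\quad&\sum_{\ell\le k}\sum_j a_j\,\mathbb E\{y_{j\ell}(H_\ell)\mid H_k=v\}\le c&&\forall k,\ v\in\mathcal H_k,\\&0\le y_{jk}(H_k)\le\Lambda_{jk}(X_k)&&\forall j,\ k.\end{aligned}\tag{4}$$

This linear program has $|\mathcal J|\,N(H)$ variables and $|\mathcal L|\,N(H)$ capacity constraints. Its gain is $\overline Z-Z^H$.

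Taking $H_k$ to be the last $\min\{\theta,k\}$ states gives the approximation of Li et al. (2025), with the periods of each stage aggregated. We denote its value by $Z^\theta$, so $Z^K$ uses the full history. Their approximations with varying histories are also of the form (4), because their condition on the history lengths says that the window grows by at most one state per stage.

The next lemma shows that every summary gives a valid bound.

**Lemma 3.1 (Validity)** *For every summary, $\mathsf{opt}\le Z^K\le Z^H\le\overline Z$.*

*Proof:* The first inequality is Theorem 3.1 in Li et al. (2025): the expected sales of an optimal policy, given the history of the chain, are feasible for the full-history problem. For the second, let $y$ be feasible for the full history and set $y'_{j\ell}=\mathbb E\{y_{j\ell}\mid H_\ell\}$. By (3), $\mathbb E\{y'_{j\ell}\mid H_k\}=\mathbb E\{y_{j\ell}\mid H_k\}$ for $\ell\le k$, so $y'$ is feasible for (4) with the same value. For the third, if $y$ is feasible for (4), then $u_j=\sum_k\mathbb E\{y_{jk}\}$ is feasible for (2). ■

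Our lower bounds start from the dual of (4), which yields bid prices that are functions of the summary.

**Lemma 3.2 (Bid Prices)** *There are vectors $p_k=p_k(H_k)\in[0,F]^{\mathcal L}$ such that $\mathbb E_k\{p_{k+1}\}\le p_k$ and*

$$Z^H\ge c\cdot\mathbb E\{p_1\}+\sum_k\sum_j\mathbb E\{\Lambda_{jk}(X_k)\,(f_j-a_j\cdot p_k)^+\}.\tag{5}$$

*Proof:* Write the optimal multipliers of the capacity constraints as $\mathbb P\{H_k=v\}\,\gamma_k(v)\ge0$, and set $p_\ell=\mathbb E_\ell\{\sum_{k\ge\ell}\gamma_k(H_k)\}$. This is a supermartingale, and $p_\ell$ is a function of $H_\ell$ by (3). The Lagrangian equals $c\cdot\mathbb E\{p_1\}+\sum_{\ell,j}\mathbb E\{y_{j\ell}\,(f_j-a_j\cdot p_\ell)\}$. Maximizing it over the bounds on $y$ gives (5) with equality, by strong duality.

Now replace each $p_{ik}$ by $\min\{p_{ik},F\}$. This preserves the supermartingale property, leaves the positive parts unchanged, and does not increase the first term. ■

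## 4. Tradeoff between Size and Tightness

Our first result holds for every instance of the model.

**Theorem 4.1 (Cube-Root Law)** *For every summary,*

$$\overline Z-Z^H\le\frac{4\,|\mathcal L|\,F\,T}{\alpha}\,N(H)^{1/3}.$$

For the rest of this section, we fix a stationary family. By duality, $\overline Z=K\psi^*$, where $\psi^*$ is the minimum over $p\ge0$ of

$$\psi(p)=b\cdot p+\overline\Lambda\cdot(f-x(p)),\qquad x_j(p)=\min\{f_j,\,a_j\cdot p\}.$$

The minimizers form a polytope $\mathcal P\subseteq[0,F]^{\mathcal L}$. Each $x_j$ is concave and $\psi$ is constant on $\mathcal P$, so $x$ is affine on $\mathcal P$.

Let $S_k=\sum_{\ell\le k}(\Lambda(X_\ell)-\overline\Lambda)$ and $\Sigma=\lim_k\mathrm{Cov}(S_k)/k$. We verify in Section 6 that the limit exists. Write $\Sigma=RR^\top$, where $R$ has $m$ linearly independent columns, and define

$$\mathcal C=\{R^\top x(p):p\in\mathcal P\},\qquad d=\dim\mathcal C,\qquad h(y)=\max_{z\in\mathcal C}z\cdot y.$$

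The set $\mathcal C$ is a polytope in $\mathbb R^m$. Its dimension $d$ counts the directions in which the optimal bid prices are undetermined and the demand fluctuates. We have $d\le\min\{|\mathcal L|,|\mathcal X|-1\}$. If $d=0$, then Lemma 6.1 below shows that even the full history has gain $o(\sqrt K)$, so we focus on $d\ge1$.

Let $W$ be a standard normal vector in $\mathbb R^m$. For $0\le r\le d$ and $n\ge1$, consider the dynamic program

$$J_n=h,\qquad J_{t-1}(y)=\max_{\Pi}\ \mathbb E\{J_t(y+\Pi W/\sqrt n)\},\tag{6}$$

where $\Pi$ ranges over the orthogonal projections of rank $r$. We define $g_r=\sup_nJ_0(0)$. In words, a controller observes $r$ directions of its choice from each of $n$ Gaussian increments. It then picks the point of $\mathcal C$ that has the largest expected inner product with their sum.

**Theorem 4.2 (Staircase Law)** *Consider a stationary family with $d\ge1$.*

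*(i) We have $0=g_0<g_1<\dots<g_d=\mathbb E\{h(W)\}$ and $g_r\ge\sqrt{r/d}\;g_d$.*

*(ii) We have $\overline Z-Z^K=(g_d+o(1))\sqrt K$.*

*(iii) For $r\in\{1,\dots,d\}$ and fixed $g\in(g_{r-1},g_r)$,*

$$\min\big\{N(H):\overline Z-Z^H\ge g\sqrt K\big\}=\Theta(K^{1+r/2}),$$

*where the constants may depend on $g$.*

Thus, any fixed positive fraction of the full-history gain needs size $\Omega(K^{3/2})$, and size $O(K^{3/2})$ is enough for any fraction below $1/\sqrt d$. Fixed fractions close to one need size $\Theta(K^{1+d/2})$. The next theorem places windows on the same scale.

**Theorem 4.3 (Windows)** *In a stationary family with $d\ge1$, we have $\overline Z-Z^\theta=g_d\sqrt\theta+o(\sqrt K)$, uniformly over $1\le\theta\le K$.*

A window therefore needs length $\Omega(K)$, and hence exponentially many indices, to obtain a fixed fraction of the gain. We can also compare the bounds with the optimal revenue.

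**Corollary 4.4 (Limits of Certification)** *Consider a stationary family with $d\ge1$. If $N(H)=o(K^{1+d/2})$, then*

$$Z^H-\mathsf{opt}\ge(g_d-g_{d-1}-o(1))\sqrt K.$$

*If the state of the chain determines the requests in each stage, then for each fixed $\varepsilon\in(0,g_d-g_{d-1})$, the smallest size with $Z^H-\mathsf{opt}\le\varepsilon\sqrt K$ is $\Theta(K^{1+d/2})$. Every network whose matrix $(a_{ij})$ has rank $|\mathcal L|$ admits such a family with $d=|\mathcal L|$.*

Since $Z^H=O(K)$, below size $K^{1+d/2}$ every policy earns at most a $1-\Omega(1/\sqrt K)$ fraction of the bound. When $d=|\mathcal L|$, this threshold is also the order of the number of states in the exact dynamic program whose remaining capacities lie within $\sqrt K$ of a fluid trajectory. We prove the corollary in Appendix B.

## 5. Variation of Martingales with Few Values

In this section, $H_0,\dots,H_n$ is any finite Markov chain with $H_0$ constant. A *node* is a pair consisting of a time $t$ and a possible value of $H_t$. We assume that there are at most $N$ nodes with $t<n$.

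Let $x_t=x_t(H_t)\in\mathbb R^q$, where each coordinate is a supermartingale with values in an interval of length $D$. Set $\delta_t=x_t-\mathbb E\{x_t\mid H_{t-1}\}$. At a node $v$, we write $x(v)$ for the current value, $v'$ for the random next node, $\delta$ for the next increment and $\mathbb E_v$ for the conditional expectation.

The distance from a coordinate to the top of its interval is a nonnegative submartingale. The expectation of its square rises at time $t$ by at least the second moment of that coordinate of $\delta_t$. Hence

$$\sum_t\mathbb E\{\|\delta_t\|^2\}\le qD^2.\tag{7}$$

The next lemma bounds the time that the process can spend at nodes where it moves in all $q$ directions.

**Lemma 5.1 (Occupation Bound)** *Let $\rho>0$. Suppose that each node $v$ before time $n$ has a weight $w(v)\in[0,1]$ such that $\mathbb E_v\{|\zeta\cdot\delta|\}\ge\rho\,w(v)\,\|\zeta\|_\infty$ for all $\zeta\in\mathbb R^q$. Then the expected total weight $U$ of the visited nodes satisfies*

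$$U^{q+1}\le(q+1)!\;N\,(2D/\rho)^q.$$

*Proof:* Let $U(v)=0$ at time $n$ and $U(v)=w(v)+\mathbb E_v\{U(v')\}$ at earlier times, so that $U$ is the value at the initial node. For $\zeta\in\mathbb R^q_+$, define

$$\Phi_t(\zeta)=\max\{U(v)-\zeta\cdot x(v):v\text{ is a node at time }t\text{ or later}\}.$$

For a node $v$ at time $t<n$, let $A_v=\{\zeta\ge0:U(v)-\zeta\cdot x(v)>\Phi_{t+1}(\zeta)\}$. Since $x(v)\ge\mathbb E_v\{x(v')\}$ and $\zeta\ge0$,

$$U(v)-\zeta\cdot x(v)\le w(v)+\mathbb E_v\{U(v')-\zeta\cdot x(v')\}\le w(v)+\Phi_{t+1}(\zeta).$$

Thus $A_v$ is empty when $w(v)=0$. Also, $\Phi_t-\Phi_{t+1}$ lies in $[0,1]$ and vanishes outside the sets $A_v$ of the nodes at time $t$.

We next show that each $A_v$ is small. If $\zeta\in A_v$, then every possible next node satisfies

$$U(v')-U(v)\le\zeta\cdot(x(v')-x(v))\le\zeta\cdot\delta.$$

For two points $\zeta,\zeta'\in A_v$, it follows that

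$$-w(v)\le\mathbb E_v\{\min\{\zeta\cdot\delta,\ \zeta'\cdot\delta\}\}\overset{(a)}=-\tfrac12\,\mathbb E_v\{|(\zeta-\zeta')\cdot\delta|\}\le-\tfrac\rho2\,w(v)\,\|\zeta-\zeta'\|_\infty,$$

where $(a)$ uses $\mathbb E_v\{\delta\}=0$. Therefore, $A_v$ fits in a cube of side $2/\rho$.

Finally, $\Phi_0(\zeta)-\Phi_n(\zeta)\ge(U-D\|\zeta\|_1)^+$. Integrating over $\mathbb R^q_+$, we get

$$\frac{U^{q+1}}{(q+1)!\,D^q}=\int(U-D\|\zeta\|_1)^+\,d\zeta\le\sum_{t<n}\int(\Phi_t-\Phi_{t+1})\,d\zeta\le N(2/\rho)^q.\qquad■$$

We use the occupation bound to show that a process with few nodes has most of its variation in a few predictable directions.

**Lemma 5.2 (Variation outside $r$ Directions)** *For $0\le r<q$, there are orthogonal projections $\Pi_t$ of rank $r$, each a function of $H_{t-1}$, such that*

$$\sum_{t=1}^n\mathbb E\{\|(I-\Pi_t)\,\delta_t\|\}\le C_q\,D\,N^{1/(r+3)}.$$

*The constant $C_q$ depends only on $q$, and we can take $C_1=3$.*

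*Proof:* We scale so that $D=1$. At a node $v$, the map $\zeta\mapsto\mathbb E_v\{|\zeta\cdot\delta|\}$ is a seminorm. By the theorem of John (1948), any norm in dimension at most $q$ is within a factor $\sqrt q$ of a Euclidean norm. Applying this on the orthogonal complement of the kernel, we obtain a positive semidefinite matrix $Q$ with

$$\|Q\zeta\|\le\mathbb E_v\{|\zeta\cdot\delta|\}\le\sqrt q\,\|Q\zeta\|.$$

Let $\sigma_1\ge\dots\ge\sigma_q$ be the eigenvalues of $Q$, and let $\Pi$ project on the first $r$ eigenvectors. Adding over the other eigenvectors gives $\mathbb E_v\{\|(I-\Pi)\delta\|\}\le q^{3/2}\sigma_{r+1}$. It is therefore enough to bound the expected sum of $\sigma(v)=2^{-q/2}\sigma_{r+1}$ over the visited nodes.

Let $E$ be the matrix whose rows are the first $r+1$ orthonormal eigenvectors. By the Cauchy–Binet formula, the squares of its maximal minors add to one. Thus some set $\mathcal I(v)$ of $r+1$ columns has determinant at least $2^{-q/2}$ in absolute value. The singular values of this submatrix are at most one, so each is at least $2^{-q/2}$. For every $\zeta$ supported on $\mathcal I(v)$, we get

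$$\mathbb E_v\{|\zeta\cdot\delta|\}\ge\sigma_{r+1}\|E\zeta\|\ge\sigma(v)\,\|\zeta\|_\infty.$$

For each set $\mathcal I$ of $r+1$ coordinates, apply Lemma 5.1 to those coordinates, with weight $\min\{1,\sigma(v)/\rho\}$ if $\mathcal I(v)=\mathcal I$ and zero otherwise. Adding over $\mathcal I$, the expected sum of $\min\{\sigma(v),\rho\}$ is at most $C'_q(N\rho)^{1/(r+2)}$.

Moreover, $\sigma(v)\le\min\{\sigma(v),\rho\}+\sigma(v)^2/\rho$ and $\sigma(v)^2\le\mathbb E_v\{\|\delta\|^2\}$. By (7), the expected sum of $\sigma(v)$ is at most

$$C'_q(N\rho)^{1/(r+2)}+q/\rho.$$

Choosing $\rho=N^{-1/(r+3)}$ proves the bound. For $q=1$, use $\sigma(v)=\mathbb E_v\{|\delta|\}$ instead. The last display becomes $2\sqrt{N\rho}+1/\rho=3N^{1/3}$. ■

**Proof of Theorem 4.1:**

Let $\overline u$ solve (2), and set $\beta_j=\overline u_j/\sum_k\mathbb E\{\Lambda_{jk}(X_k)\}\in[0,1]$, with $0/0=0$. Define $L_{ik}=\sum_ja_{ij}\beta_j\Lambda_{jk}(X_k)\in[0,T]$, so that $\sum_k\mathbb E\{L_{ik}\}\le c_i$. We have

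$$\overline Z-Z^H\overset{(a)}\le\sum_i\Big(\sum_k\mathbb E\{L_{ik}\,p_{ik}\}-c_i\,\mathbb E\{p_{i1}\}\Big)\overset{(b)}\le\sum_i\sum_k\mathrm{Cov}(L_{ik},p_{ik}),$$

where $(a)$ uses $(f_j-a_j\cdot p_k)^+\ge\beta_j(f_j-a_j\cdot p_k)$ in (5) and $(b)$ uses $0\le\mathbb E\{p_{ik}\}\le\mathbb E\{p_{i1}\}$.

Let $G_{ik}=\sum_{\ell\ge k}(\mathbb E_k\{L_{i\ell}\}-\mathbb E\{L_{i\ell}\})$. This variable has mean zero, and $|G_{ik}|\le T/\alpha$ by (1). Also, $L_{ik}-\mathbb E\{L_{ik}\}=G_{ik}-\mathbb E_k\{G_{i,k+1}\}$. Setting $p_{i0}=\mathbb E\{p_{i1}\}$ and summing by parts,

$$\sum_k\mathrm{Cov}(L_{ik},p_{ik})=\sum_k\mathbb E\{G_{ik}\,(p_{ik}-p_{i,k-1})\}\le\frac T\alpha\sum_k\mathbb E\{|p_{ik}-p_{i,k-1}|\}.$$

The martingale increments of $p_i$ contribute at most $3F\,N(H)^{1/3}$ to the last sum, by Lemma 5.2. Its drift contributes at most $F$. ■

## 6. Reduction to a Prediction Problem

From here on, we work with a stationary family. We first replace the cumulative demand by a martingale, using the standard decomposition of Gordin (1969).

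Let $\xi(s)=\Lambda(s)-\overline\Lambda$ and $G=\sum_{\ell\ge0}P^\ell\xi$. The series converges by (1), and $\xi=G-PG$. Set $\Delta_1=0$ and $\Delta_k=G(X_k)-PG(X_{k-1})$ for $k\ge2$. These are bounded martingale differences, and

$$\xi(X_k)=\Delta_k+PG(X_{k-1})-PG(X_k)\qquad\text{for }k\ge2.\tag{8}$$

Thus $S_k-\sum_{\ell\le k}\Delta_\ell$ is bounded, so $\Sigma$ exists and equals $\mathbb E\{\Delta_2\Delta_2^\top\}$. In particular, $\Delta_k$ lies in the range of $R$. We write $\Delta_k=R\,\omega_k$ and $M_k=\sum_{\ell\le k}\omega_\ell$. For $k\ge2$, the vector $\omega_k$ is a function of $(X_{k-1},X_k)$ and has identity covariance. We use four facts.

- **(F1)** We have $\|S_k-RM_k\|\le C$, by (8).
- **(F2)** Given $X_1,\dots,X_k$, the covariance of $M_{k+B}-M_k$ is $BI+O(1)$, uniformly in $k$ and $B$. This follows by applying (1) to $\mathbb E_{\ell-1}\{\omega_\ell\omega_\ell^\top\}$, which is a function of $X_{\ell-1}$.
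- **(F3)** We have $\|\mathbb E\{M_k\mid X_k\}\|\le C$. Indeed, $\mathbb E\{\omega_\ell\mathbf 1(X_k=s)\}=\mathbb E\{\omega_\ell\,(\mathbb P\{X_k=s\mid X_\ell\}-\pi(s))\}$, which is $O((1-\alpha)^{k-\ell})$.
- **(F4)** For fixed $n$, the increments of $M$ over $n$ consecutive blocks of length $B$, divided by $\sqrt B$, converge in law to independent standard normal vectors as $B\to\infty$. This is the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) with the Cramér–Wold device.

Define

$$\Gamma_k(H)=\max_{z:\,\mathcal H_k\to\mathcal C}\mathbb E\{z(H_k)\cdot M_k\}=\mathbb E\big\{h(\mathbb E\{M_k\mid H_k\})\big\}.$$

The next lemma shows that the gain is governed by this measure of how well the summary predicts the cumulative demand.

**Lemma 6.1 (Gain and Prediction)** *Let $\tau=K-\lceil K^{3/4}\rceil$. For large $K$ and every summary,*

$$\Gamma_K(H)-C\ \le\ \overline Z-Z^H\ \le\ \Gamma_\tau(H)+CK^{3/8}.$$

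*Proof:* For the first inequality, take any $p=p(H_K)\in\mathcal P$. Relaxing the capacity constraints of stage $K$ with the multipliers $p$, and dropping the others, gives

$$Z^H\le c\cdot\mathbb E\{p\}+\mathbb E\{(K\overline\Lambda+S_K)\cdot(f-x(p))\}=\overline Z-\mathbb E\{S_K\cdot x(p)\}.$$

The inequality follows from (F1) after maximizing over $p$.

For the second inequality, take $p_k$ from Lemma 3.2, and set $x_k=x(p_k)$ and $x_0=\mathbb E\{x_1\}$. The map $x$ is concave and nondecreasing, so each coordinate of $x_k$ is a supermartingale in $[0,F]$. Define

$$\delta_k=x_k-\mathbb E_{k-1}\{x_k\},\qquad u_k=x_{k-1}-\mathbb E_{k-1}\{x_k\}\ge0,\qquad e_k=b\cdot\mathbb E\{p_1\}+\overline\Lambda\cdot(f-\mathbb E\{x_k\})-\psi^*.$$

The sequence $e_k$ is nondecreasing, and $e_k\ge\mathbb E\{\psi(p_k)\}-\psi^*\ge0$. We have

$$0\le\overline Z-Z^H\overset{(a)}\le\sum_k\mathbb E\{\xi(X_k)\cdot x_k\}-\sum_ke_k\overset{(b)}\le\sum_k\mathbb E\{\Delta_k\cdot\delta_k\}-\sum_ke_k+C.\tag{9}$$

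Here $(a)$ rearranges (5). For $(b)$, substitute (8) and sum by parts. Apart from bounded boundary terms, the remainder is $-\sum_{k\ge2}\mathbb E\{PG(X_{k-1})\cdot u_k\}$, which is bounded because $\sum_k\mathbb E\{u_{kj}\}\le F$.

By (7) and the Cauchy–Schwarz inequality, any $\ell$ of the terms $\mathbb E\{\Delta_k\cdot\delta_k\}$ add to $O(\sqrt\ell)$. Hence (9) gives $\sum_ke_k=O(\sqrt K)$, and monotonicity gives $e_\tau=O(K^{-1/4})$. Also, the terms after $\tau$ contribute $O(K^{3/8})$. With $A=\sum_{k\le\tau}u_k$, orthogonality of martingale increments yields

$$\overline Z-Z^H\le\mathbb E\{RM_\tau\cdot(x_\tau+A)\}+O(K^{3/8}).\tag{10}$$

We now show that $x_\tau+A$ is close to a point of $x(\mathcal P)$. First, $\overline\Lambda\cdot\mathbb E\{A\}=e_\tau-e_1\le e_\tau$. Since $u_k$ is known at stage $k-1$,

$$\mathbb E\{A_j^2\}\le2\sum_{k\le\tau}\mathbb E\Big\{u_{kj}\,\mathbb E_{k-1}\Big\{\sum_{\ell=k}^\tau u_{\ell j}\Big\}\Big\}\le2F\,\mathbb E\{A_j\}=O(K^{-1/4}).$$

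Second, let $\widehat p$ be the point of $\mathcal P$ nearest to $p_\tau$. The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman 1952). Thus $\|p_\tau-\widehat p\|\le C(\psi(p_\tau)-\psi^*)$. This distance is also bounded, so $\mathbb E\{\|x_\tau-x(\widehat p)\|^2\}=O(e_\tau)=O(K^{-1/4})$.

Because $\mathbb E\{\|M_\tau\|^2\}=O(K)$, replacing $x_\tau+A$ by $x(\widehat p)$ in (10) costs $O(K^{3/8})$. The vector $R^\top x(\widehat p)$ lies in $\mathcal C$ and is a function of $H_\tau$, which completes the proof. ■

**Proof of Theorem 4.3:**

Let the window at stage $k$ begin at stage $k'$. The increment $M_k-M_{k'}$ is a function of the window. By the Markov property and (F3), $\mathbb E\{M_{k'}\mid H_k\}=\mathbb E\{M_{k'}\mid X_{k'}\}$ is bounded. Since $h$ is Lipschitz and positively homogeneous, (F4) and bounded second moments give

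$$\Gamma_k(H)=\mathbb E\{h(M_k-M_{k'})\}+O(1)=\mathbb E\{h(W)\}\sqrt{\min\{\theta,k\}}+o(\sqrt K).$$

Appendix A shows that $\mathbb E\{h(W)\}=g_d$. For both $k=\tau$ and $k=K$, the right side is therefore $g_d\sqrt\theta+o(\sqrt K)$, and Lemma 6.1 applies. ■

## 7. Lower Bound on the Size

The argument has two parts. Lemma 5.2 first shows that a small summary responds to only $r$ directions of the demand at a time. We then compare such a response with the dynamic program (6). We group the stages into blocks so that the noise has nearly identity covariance regardless of the state of the chain.

**Proposition 7.1 (Gain of a Small Summary)** *For $0\le r<d$, large $K$, every summary and every integer $1\le B\le\tau$,*

$$\overline Z-Z^H\le g_r\sqrt K+C\Big(B\,N(H)^{1/(r+3)}+\sqrt{K/B}+B^3+K^{3/8}\Big),$$

*where $C$ does not depend on $B$.*

*Proof:* Let $z(H_\tau)$ attain $\Gamma_\tau(H)$, and set $n=\lfloor\tau/B\rfloor$. Define

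$$z_t=\mathbb E_{tB}\{z(H_\tau)\},\qquad\delta_t=z_t-z_{t-1},\qquad\Omega_t=M_{tB}-M_{(t-1)B}.$$

The martingale $z_t$ stays in $\mathcal C$, and it is a function of $H_{tB}$ by (3). Apply Lemma 5.2 to this martingale and the chain $(H_{tB})$ to obtain projections $\Pi_t$ of rank $r$. Setting $Y_t=\sum_{\ell\le t}\Pi_\ell\Omega_\ell/\sqrt{nB}$, we get

$$\begin{aligned}\Gamma_\tau(H)&\le\sum_t\mathbb E\{\delta_t\cdot\Omega_t\}+CB\overset{(a)}\le\sum_t\mathbb E\{\delta_t\cdot\Pi_t\Omega_t\}+CB\,N(H)^{1/(r+3)}\\&\overset{(b)}\le\sqrt{nB}\;\mathbb E\{h(Y_n)\}+CB\,N(H)^{1/(r+3)}.\end{aligned}\tag{11}$$

Here $(a)$ uses Lemma 5.2 and $\|\Omega_t\|\le CB$. For $(b)$, the vectors $\Pi_t\Omega_t$ are martingale differences, so the sum equals $\sqrt{nB}\,\mathbb E\{z_n\cdot Y_n\}$, and $z_n\in\mathcal C$.

To bound $\mathbb E\{h(Y_n)\}$, we smooth the value functions in (6), following an idea of Krylov (2000). Every $J_t$ is Lipschitz with the same constant as $h$. Let $\widetilde J_t(y)=\mathbb E\{J_t(y+W/\sqrt B)\}$. Then $|\widetilde J_t-J_t|\le C/\sqrt B$, and the second and third derivatives of $\widetilde J_t$ are bounded by $C\sqrt B$ and $CB$, respectively. Averaging (6) over translations shows that, for every $y$ and every projection $\Pi$ of rank $r$,

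$$\mathbb E\{\widetilde J_t(y+\Pi W/\sqrt n)\}\le\widetilde J_{t-1}(y).$$

Given the history up to stage $(t-1)B$, the vector $\Omega_t/\sqrt B$ has mean zero, norm $O(\sqrt B)$ and, by (F2), covariance $I+O(1/B)$. Expand $\widetilde J_t$ to second order around $Y_{t-1}$, once with the increment $\Pi_t\Omega_t/\sqrt{nB}$ and once with $\Pi_tW/\sqrt n$. Comparing the two expansions gives

$$\mathbb E_{(t-1)B}\{\widetilde J_t(Y_t)\}\le\widetilde J_{t-1}(Y_{t-1})+\frac C{n\sqrt B}+\frac{CB^{5/2}}{n^{3/2}}.$$

Adding over $t$ and using $J_0(0)\le g_r$, we obtain

$$\mathbb E\{h(Y_n)\}\le g_r+\frac C{\sqrt B}+\frac{CB^{5/2}}{\sqrt n}.$$

Substitute this into (11), note that $nB\le K$, and apply Lemma 6.1. ■

## 8. Summaries with Matching Size

We construct a summary that keeps $r$ counters, each with $O(\sqrt K)$ values, and redirects them a bounded number of times. We allow the counters to run only over the last $K'$ stages, which will also show that Theorem 4.1 is tight.

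**Proposition 8.1 (Counters)** *Fix $1\le r\le d$ and $0<g<g_r$. For all sufficiently large $K'$ and all $K\ge K'$, there is a summary with*

$$N(H)\le|\mathcal X|\,K+C_g\,(K')^{1+r/2}\qquad\text{and}\qquad\overline Z-Z^H\ge g\sqrt{K'},$$

*where $C_g$ depends only on the family and on $g$.*

*Proof:* Fix $n$ such that $J_0(0)>g$ in (6).

*A rule with finitely many states.* Let $\kappa:\mathbb R^r\to\mathbb R^r$ round each coordinate to the nearest point of a finite grid. Choose the grid so that the expected norm of the error is at most $\varepsilon$ under the standard normal law. The map $\kappa$ is locally constant outside finitely many hyperplanes.

Given inputs $w_1,\dots,w_n\in\mathbb R^m$, start from $Y_0=0$. At step $t$, choose a maximizer $\Pi_t$ in (6) at $Y_{t-1}$, and write $\Pi_t=E_t^\top E_t$, where $E_t$ has $r$ orthonormal rows. Set

$$Y_t=Y_{t-1}+E_t^\top\kappa(E_tw_t)/\sqrt n.$$

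At the end, output a point $\widehat z(w)\in\mathcal C$ that maximizes $z\cdot Y_n$. All these choices are fixed functions of the step and the current value of $Y$. The variables $Y_t$ and $E_t$ take finitely many values, and $\widehat z$ is continuous almost everywhere.

Suppose that the inputs are independent standard normal vectors $W_t$. Since each $J_t$ is Lipschitz, $\mathbb E\{h(Y_n)\}\ge J_0(0)-C\varepsilon\sqrt n$. Given the earlier inputs, $(I-\Pi_t)W_t$ is centered and independent of $E_tW_t,W_{t+1},\dots,W_n$, which determine $\widehat z$. Therefore, for small enough $\varepsilon$,

$$\mathbb E\Big\{\widehat z\cdot\sum_t\frac{W_t}{\sqrt n}\Big\}=\mathbb E\Big\{\widehat z\cdot\sum_t\frac{\Pi_tW_t}{\sqrt n}\Big\}\ge\mathbb E\{h(Y_n)\}-C\varepsilon\sqrt n>g.\tag{12}$$

We fix such an $\varepsilon$. The constants below may depend on the resulting rule.

*Implementation by counters.* Let $B=\lfloor(K'-1)/n\rfloor$, and split the last $nB$ stages into $n$ phases of length $B$. Let $w_t$ be the increment of $M$ in phase $t$, divided by $\sqrt B$. Before the first phase, the summary stores only $X_k$.

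Fix $\mu\in(0,1)$. During phase $t$, the summary stores $X_k$, $Y_{t-1}$ and a counter in $\mu\mathbb Z^r$ that starts at zero. In stage $k$, it adds

$$\mu\,\lfloor E_t\omega_k/\mu+U_k\rfloor$$

to the counter. Here the floor is taken coordinatewise, and the $U_k$ are independent and uniform on $[0,1)^r$. This is an unbiased rounding of $E_t\omega_k$, and it can be computed from the previous summary, $X_k$ and $U_k$.

At the end of the phase, we update $Y$ using the counter divided by $\sqrt B$ in place of $E_tw_t$. If the counter ever exceeds $\sqrt B/\mu$ in norm, then the summary records a failure, keeps only this flag and the current state from then on, and outputs a fixed point of $\mathcal C$. Each stage in a phase has $O((\sqrt B/\mu^2)^r)$ summary values, which gives the size bound for fixed $\mu$.

*Accuracy.* Let $z$ be the output of the summary. If $z\ne\widehat z(w)$, then one of the following events occurs for some phase $t$ and one of the finitely many possible matrices $E$.

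1. The counter for $E$ exceeds $\sqrt B/\mu$ in norm. It is a martingale with bounded increments, so this has probability $O(\mu^2)$ by the maximal inequality.
2. Its accumulated rounding error exceeds $\sqrt{\mu B}$ in norm. The error has second moment at most $r\mu^2B$, so this has probability $O(\mu)$.
3. The vector $Ew_t$ is within $\sqrt\mu$ of a hyperplane of $\kappa$. By (F4), this has probability $O(\sqrt\mu)+o(1)$ as $K'\to\infty$.

By the Cauchy–Schwarz inequality, replacing $\widehat z(w)$ by $z$ changes $\mathbb E\{\widehat z(w)\cdot\sum_tw_t/\sqrt n\}$ by $O(\mu^{1/4})+o(1)$. By (F4) and bounded second moments, this expectation converges to the left side of (12). The output depends on the stages before the phases only through $X_{K-nB}$, so $\mathbb E\{z\cdot M_{K-nB}\}=O(1)$ by (F3).

Thus, for a small fixed $\mu$ and some $g'>g$, we have $\mathbb E\{z\cdot M_K\}\ge g'\sqrt{K'}$ whenever $K'$ is large. By stationarity, the estimates are uniform in $K\ge K'$. Fix values of the $U_k$ for which the conditional expectation is at least this large. The result is a deterministic summary with $\Gamma_K(H)\ge g'\sqrt{K'}$, and Lemma 6.1 completes the proof. ■

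Taking $r=1$ and $K'$ equal to a small multiple of $N^{2/3}$ gives a summary of size at most $N$ and gain $\Omega(N^{1/3})$, whenever $K$ is large and $2|\mathcal X|K\le N\le K^{3/2}$. The cube-root law is therefore tight throughout this range for every stationary family with $d\ge1$.

**Proof of Theorem 4.2:**

Part (i) is proved in Appendix A, and part (ii) is Theorem 4.3 with $\theta=K$. The upper bound in part (iii) is Proposition 8.1 with $K'=K$.

For the lower bound, apply Proposition 7.1 with $r-1$ in place of $r$, and fix $B$ so that $C/\sqrt B\le(g-g_{r-1})/2$. Any summary with gain at least $g\sqrt K$ satisfies

$$CB\,N(H)^{1/(r+2)}\ge\tfrac12(g-g_{r-1})\sqrt K-O(K^{3/8}).$$

Hence $N(H)=\Omega(K^{1+r/2})$. ■

## 9. Conclusions

We determined how large a history-dependent fluid approximation must be to obtain a given gain on a fixed degenerate stationary problem. Counters are exponentially smaller than windows, and no shared summary improves on their size by more than a constant factor at gains strictly between the steps.

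Three questions remain open. First, we do not identify the limiting gain when the size is a fixed multiple of $K^{1+r/2}$, where the transition between two steps takes place. Second, a network that splits into independent parts can use a separate summary for each part, and it would be useful to know when separate summaries help on connected networks. Third, our constants depend on the network, so the staircase law does not cover networks that grow with the horizon.

## Appendix A: Heights of the Steps

We prove part (i) of Theorem 4.2. The value $J_0(0)$ is the maximum of $\mathbb E\{h(Y_n)\}$, where $Y_0=0$, $Y_t=Y_{t-1}+\Pi_tW_t/\sqrt n$, and each rank-$r$ projection $\Pi_t$ may depend on $W_1,\dots,W_{t-1}$. The maximum is attained with $\Pi_t$ a measurable function of $Y_{t-1}$. Clearly, $g_0=h(0)=0$.

By convexity and induction in (6), $J_t(y)\le\mathbb E\{h(y+\sqrt{1-t/n}\,W)\}$. Thus $g_r\le\mathbb E\{h(W)\}$.

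Let $\mathcal V$ be the $d$-dimensional subspace parallel to the affine hull of $\mathcal C$, and let $\Pi_{\mathcal V}$ be its projection. The difference $h(y)-h(\Pi_{\mathcal V}y)$ is linear in $y$, so $\mathbb E\{h(\Pi_{\mathcal V}W)\}=\mathbb E\{h(W)\}$. Take $n=d$, fix an orthonormal basis of $\mathcal V$, and let $\Pi_t$ project on the basis vectors $t,\dots,t+r-1$, with indices modulo $d$. Then $Y_n$ has the law of $\sqrt{r/d}\;\Pi_{\mathcal V}W$. This proves $g_d=\mathbb E\{h(W)\}$ and $g_r\ge\sqrt{r/d}\;g_d$.

It remains to show that $g_{r+1}>g_r$ for $r<d$. Let $\chi$ be a standard normal scalar. For a unit vector $\nu\in\mathcal V$, the convex function $s\mapsto h(y+s\nu)$ is not affine, because its limiting slopes $\min_{z\in\mathcal C}z\cdot\nu$ and $\max_{z\in\mathcal C}z\cdot\nu$ differ. By strict Jensen's inequality and compactness, there is $\beta>0$ such that

$$\mathbb E\{h(y+\chi\nu/\sqrt d)\}\ge h(y)+\beta\qquad\text{for all }\|y\|^2\le2d\text{ and all unit }\nu\in\mathcal V.$$

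Fix $n$ and an optimal control of rank $r$. Since $r<d$, we can choose a unit vector $\nu_t\in\mathcal V\cap\ker\Pi_t$ as a measurable function of $Y_{t-1}$. The control $\Pi_t+\nu_t\nu_t^\top$ has rank $r+1$ and ends at $Y_n+Y'$, where

$$Y'=\sum_t\nu_t\,(\nu_t\cdot W_t)/\sqrt n.$$

Given the path $Y_1,\dots,Y_n$, the variables $\nu_t\cdot W_t$ are independent standard normals. Thus $Y'$ is conditionally a centered Gaussian vector in $\mathcal V$ whose covariance has trace one, so it has an eigenvalue of at least $1/d$.

By Jensen's inequality, adding $Y'$ never lowers the conditional expectation of $h$, and it raises it by at least $\beta$ when $\|Y_n\|^2\le2d$. This event has probability at least $1/2$, because $\mathbb E\{\|Y_n\|^2\}=r<d$. Taking the supremum over $n$ gives $g_{r+1}\ge g_r+\beta/2$. ■

## Appendix B: Comparison with the Optimal Revenue

We prove Corollary 4.4. If $N(H)=o(K^{1+d/2})$, then Proposition 7.1 with $r=d-1$ gives $\overline Z-Z^H\le(g_{d-1}+o(1))\sqrt K$, on letting $K\to\infty$ and then $B\to\infty$. The first claim follows from $\mathsf{opt}\le Z^K$ and part (ii) of Theorem 4.2.

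Suppose that the state determines the requests, so $\Lambda_j(X_k)$ is the actual number of requests for product $j$ in stage $k$. Let $y$ be optimal for the full history. Its capacity constraints hold on every sample path. In stage $k$, accept

$$\Big\lfloor\sum_{\ell\le k}y_{j\ell}\Big\rfloor-\Big\lfloor\sum_{\ell<k}y_{j\ell}\Big\rfloor$$

requests for product $j$. This number is at most $\lceil y_{jk}\rceil\le\Lambda_j(X_k)$. The policy is feasible and loses less than one sale of each product, so $0\le Z^K-\mathsf{opt}\le\sum_jf_j$. The second claim now follows from parts (ii) and (iii) of Theorem 4.2.

For the last claim, let $\mathcal X=\{0\}\cup\mathcal J$, and let $P$ be any rational transition matrix with positive entries. State $j$ brings $T$ requests for product $j$, and state $0$ brings none. Set $b=\sum_ja_j\overline\Lambda_j$, so that each capacity equals its expected demand. Then

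$$\psi(p)=\sum_j\overline\Lambda_j\max\{f_j,\,a_j\cdot p\},\qquad\mathcal P=\{p\ge0:a_j\cdot p\le f_j\ \ \forall j\}.$$

The polytope $\mathcal P$ has dimension $|\mathcal L|$, and $x$ is injective on it by the rank assumption.

Finally, suppose that $\zeta^\top\Sigma\zeta=0$. Then $\zeta\cdot G(s')=\zeta\cdot PG(s)$ for all states $s$ and $s'$, because every transition has positive probability. Taking $s'=s$ gives $\zeta\cdot\xi(s)=0$ for all $s$. Hence $T\zeta_j=\zeta\cdot(\xi(j)-\xi(0))=0$ for every $j$. Thus $\Sigma$ is nonsingular and $d=|\mathcal L|$. ■
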